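# Proximity Without Separability Suffices to Locate a Convex Minimizer in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Abstract. Hochbaum and Shanthikumar showed how to compute a point within $\epsilon$ of a minimizer of a separable convex function under linear constraints, in time polynomial in the largest subdeterminant of the constraint matrix. This paper removes separability and makes that dependence logarithmic.

Consider any convex function whose domain lies in a cube of side $B$, presented by a feasible point, a separation oracle, and exact comparisons of values. We find in polynomial time a point that is optimal on the whole grid, of prescribed mesh, passing through that point. Consequently, a proximity theorem with constant $\rho$ that holds for all translates of the grid yields an $\epsilon$-accurate continuous solution in time polynomial in the input length, $\log\rho$ and $\log(B/\epsilon)$. A closed convex function satisfies such a theorem, uniformly under separable quadratic perturbations, if and only if it is directionally convex with respect to finitely many integer vectors.

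We also determine which finite convex functions can be added to separable problems, over every real constraint matrix, with a query bound that depends on the instance only through $B/\epsilon$. They are exactly those that are directionally convex with respect to finitely many real vectors.

Categories and Subject Descriptors: F.2.0 **[Analysis of Algorithms and Problem Complexity]**: General; G.1.6 **[Numerical Analysis]**: Optimization—*convex programming*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Basis reduction, comparison oracles, directional convexity, nonseparable optimization, proximity results

## 1. *Introduction*

The subject of this paper is the continuous problem $\text{Min}\{F(x)\mid x\in X\}$, where $X\subseteq R^n$ and $F$ are convex. We assume no separability, smoothness, Lipschitz bound or growth condition. The goal is an *$\epsilon$-accurate* solution: a feasible point within $l_\infty$-distance $\epsilon$ of an optimal solution. A small error in the objective value does not provide one, because $F$ may be arbitrarily flat along a valley.

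Hochbaum and Shanthikumar [10] reached this goal for $F(x)=\sum_i f_i(x_i)$ and $X=\{x\mid Ax\ge b\}$. Their running time is polynomial in the input size, $\log(1/\epsilon)$, and the largest absolute subdeterminant $\Delta$ of $A$. They proved a proximity theorem, according to which an optimum on a grid of mesh $s$ is within $n\Delta s$ of a continuous optimum, and they exploited it through linear programs.

They asked whether $\Delta$ can be replaced by $\log\Delta$, and whether proximity extends to nonseparable objectives or nonlinear constraints. They also noted that a nonseparable proximity theorem might not give an algorithm, since the linearized problem can have exponential size. We answer these questions for the continuous problem, with the following results.

(1) A polynomial oracle algorithm that, for every convex function with bounded domain, finds a point $x$ that is optimal on $x+sZ^n$. A proximity theorem that holds on all translates of the grid therefore always gives an algorithm.

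(2) A characterization of the closed convex functions whose proximity theorem survives separable quadratic perturbations. In particular,

&nbsp;&nbsp;&nbsp;&nbsp;(a) The class includes functions with diagonally dominant Hessians and expected recourse functions with integer matrices. It is closed under addition.

&nbsp;&nbsp;&nbsp;&nbsp;(b) Supermodularity is not sufficient, and a closed feasible set must be a polyhedron.

(3) An algorithm for this class that needs no advance bound on the solution. For the problem of [10], it is polynomial in $\log\Delta$.

(4) A dichotomy for finite convex functions added to separable problems with real constraint matrices. Either $O(1+\log(B/\epsilon))$ comparisons suffice for each matrix, or there is a matrix for which no bounded number of queries improves on the center of the bounding cube. The Euclidean norm in the plane is of the second kind.

### 1.1 Literature Review

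Proximity was proved for linear objectives by Cook et al. [3], for separable quadratic objectives by Granot and Skorin-Kapov [7], and for separable convex objectives in [10]. Karzanov and McCormick [12] gave further algorithms for the unimodular separable case. Chubanov [2] treats arbitrary linear constraints and polynomially computable separable objectives.

When the $f_i$ take rational values of bounded length on a grid, a dependence on $\log\Delta$ can also be obtained by applying the ellipsoid method [8] to their piecewise linear interpolation. Our bounds do not involve the function values at all. For separable quadratic objectives, Végh [24] gave a strongly polynomial flow algorithm, and Cui, Li and Miao [4] extended this to matrices with small integer entries.

Nonseparable results have been obtained class by class. Murota, Saito and Weismantel [19] and Hemmecke, Onn and Weismantel [9] treat integer programs whose objective is an explicit sum of convex functions of linear forms. Lee et al. [14] treat quadratic forms that are nonnegative on sign-compatible pairs of Graver elements. Forsgren and Sporre [5] prove uniform bounds for least-squares problems whose weight matrix ranges over a finitely generated cone. Our structural condition is related to all of these.

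Proximity theorems are known for L-convex and M-convex functions [17, 18], and for integrally convex functions [16]. In the last case, the algorithm obtained in [16] is polynomial only in fixed dimension.

Convex minimization from function values goes back to Nemirovsky and Yudin [20] and Protasov [21]. Kerger [13] recently proved a nearly matching lower bound. These works measure error in the objective value. Our cutting procedure is a rational version of the pyramid construction of [20], and our lower bound uses the nested functions familiar from the same book.

Dimension reduction by combining cutting planes with lattice methods is due to Grötschel, Lovász and Schrijver [8], and was refined by Jiang [11]. Their methods are the closest predecessors of Algorithm 4.2. They assume rational minimizers of bounded size, and pass to a hyperplane containing them. We make no such assumption. We pass to a subspace through the best known point, which may miss every minimizer. Finally, the repeated use of Dirichlet's theorem in Lemma 3.5 follows Frank and Tardos [6].

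### 1.2 A Complexity Model

We set $F=+\infty$ outside $X$, so that $X$ is the domain of $F$. The function is *closed* if it is lower semicontinuous. The algorithm receives a rational point $p\in X$ and has two oracles.

- The *separation oracle*, given $y$, either confirms that $y\in X$ or returns $d$ such that $d\cdot x<d\cdot y$ for all $x\in X$.
- The *comparison oracle*, given $x,y\in X$, decides whether $F(x)<F(y)$.

The set $X$ need not have an interior, and the values of $F$ may be arbitrary reals. Polynomial time refers to a deterministic oracle Turing machine. As usual, separating vectors are rational and have polynomially bounded length. In Theorems 1.4 and 4.4, which allow real data, only oracle calls are counted.

### 1.3 Overview of Algorithm

Call $x\in X$ *$s$-optimal* if
$$F(x)\le F(x+sz)\qquad\text{for all }z\in Z^n .$$
The algorithm encloses the points that are better than its incumbent in an ellipsoid of very small volume. The ellipsoid may remain long, but the grid steps that fit inside it span a proper subspace. No step outside that subspace can improve the incumbent or any later incumbent. We therefore continue in the translate of that subspace through the incumbent. After at most $n$ rounds, no step is left.

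**THEOREM 1.1.** *Let $F$ be convex, with domain contained in a cube of side $B$, and let $0<s\le B$. In the model of Section 1.2, an $s$-optimal point can be found with $O(n^9(n+\log(B/s)))$ oracle calls, in time polynomial in $n$ and the lengths of the rational data $p,B,s$.*

If every $s$-optimal point is within $\rho s$ of a minimizer, then $s=\epsilon/\rho$ gives an $\epsilon$-accurate solution. To describe when such a bound holds, we need two definitions.

The *proximity constant* $\rho(F)$ of a closed convex function is the least $\rho\in[1,\infty]$ with the following property. For all $\eta,s>0$ and $c\in R^n$, every $s$-optimal point of
$$F(x)+\tfrac{\eta}{2}\|x\|_2^2-c\cdot x \tag{1.1}$$
is within $l_\infty$-distance $\rho s$ of the unique minimizer of (1.1).

For $D\subset R^n$, vectors $u,v$ are *$D$-conformal* if $(a\cdot u)(a\cdot v)\ge0$ for all $a\in D$. We call $F$ *$D$-directional* if
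$$F(x+u)+F(x+v)\le F(x)+F(x+u+v) \tag{1.2}$$
for all $x$ and all $D$-conformal $u,v$. When $D$ consists of the coordinate vectors, this is the directional convexity [23] used in [10], where it is observed to force separability. Larger sets $D$ do not force it.

Let $D_H=\{a\in Z^n:\|a\|_\infty\le H\}$. The *height* $H(F)$ is the least positive integer $H$ for which $F$ is $D_H$-directional, or $\infty$ if there is none.

**THEOREM 1.2.** *For a closed convex function $F$, the constant $\rho(F)$ is finite if and only if $H(F)$ is finite. Moreover,*
$$\rho(F)\le (nH(F))^n\qquad\text{and}\qquad H(F)\le(20n\rho(F))^{n(n+1)}.$$

**THEOREM 1.3.** *Let $F$ be a closed convex function that attains its minimum, and let an integer $H\ge H(F)$ be given. Let $x^*$ be the minimizer nearest to $p$ in the Euclidean norm. In the model of Section 1.2, a point $x\in X$ with $\|x-x^*\|_\infty\le\epsilon$ can be found in time polynomial in $n$, $\log H$, $\log(2+\|x^*-p\|_\infty)$, and the lengths of $p$ and $\epsilon$.*

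By Theorem 1.2, a bound on $\rho(F)$ can be supplied in place of $H$.

For the last theorem, let $A$ be a real matrix with $n'\ge n$ columns. Let $P(F,A)$ be the family of all feasible problems
$$\text{Min}\Big\{F(x_1,\dots,x_n)+\sum_{i=1}^{n'}f_i(x_i)\ \Big|\ Ax\ge b,\ x\in C\Big\},$$
where the $f_i:R\to R$ are convex, $b$ is real, and $C$ is an axis-parallel cube. We write $B$ for the side of $C$.

**THEOREM 1.4.** *Let $F:R^n\to R$ be convex.*

(i) *Suppose $F$ is $D$-directional for some finite $D\subset R^n$. Then, for every real $A$ and $0<\epsilon\le B$, each problem in $P(F,A)$ can be solved to $\epsilon$-accuracy with $O(1+\log(B/\epsilon))$ comparisons of objective values. The implied constant depends only on $D$ and $A$.*

(ii) *Otherwise there is a real $A$, expressing one equation in $n+2$ variables, with the following property. For no $N$ does a randomized algorithm, making $N$ queries for values and one-sided derivatives of the $f_i$, find a point at $l_\infty$-distance less than $B/2$ from an optimal solution with probability at least $2/3$ on every problem in $P(F,A)$. This holds even if $F$ is known completely.*

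Section 2 lists problems of finite height. Section 3 proves Theorem 1.2, Section 4 proves Theorems 1.1 and 1.3, and Section 5 proves Theorem 1.4.

## 2. *Problem Statement*

Theorem 1.3 concerns the problem
$$\text{(RP)}\qquad \text{Min } F(x),\qquad F\text{ closed and convex},\quad H(F)\le H .$$
The following rules bound the height of a given problem.

**LEMMA 2.1.**

(i) *If $\varphi:R\to R\cup\{+\infty\}$ is convex, then $\varphi(a\cdot x)$ is $D$-directional for every $D$ containing $a$.*

(ii) *Sums, translates, expectations and pointwise limits of $D$-directional functions are $D$-directional, whenever they are defined with values in $R\cup\{+\infty\}$. If $F$ is $D$-directional, then $F(Tx+b)$ is $T^{\mathsf T}D$-directional.*

(iii) *A $C^2$ function on $R^n$ is $D$-directional if its Hessian at each point is a nonnegative combination of the matrices $aa^{\mathsf T}$, $a\in D$.*

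(iv) *A finite convex piecewise linear function on $R^n$ is $D$-directional if each facet of its regions of linearity has a normal in $D$.*

PROOF. In (i), the numbers $a\cdot(x+u)$ and $a\cdot(x+v)$ lie between $a\cdot x$ and $a\cdot(x+u+v)$, and the two pairs have equal sums. Convexity gives (1.2). Part (ii) follows from the definition.

In (iii), the right side of (1.2) minus the left side equals
$$\int_0^1\!\!\int_0^1 u\cdot\nabla^2F(x+\alpha u+\beta v)\,v\;d\alpha\,d\beta\ \ge 0 .$$

In (iv), the gradient jumps across each facet in the normal direction. The distributional Hessian is therefore a sum of matrices $aa^{\mathsf T}$ times nonnegative measures. Apply (iii) to mollifications of the function, and pass to the limit. □

Here are three families of instances of (RP). They can be added to one another, and the height of a sum is at most the largest height of a term.

(a) *Functions of linear forms.* Take $\sum_j\varphi_j(a_j\cdot x)$ subject to $Ax\ge b$, with closed convex $\varphi_j$ and real $b$. The height is at most $H$ if the $a_j$ and the rows of $A$ belong to $D_H$. There may be exponentially many terms and constraints, and the algorithm need not know them. The problem of [10] has height at most $\Delta$, since entries are subdeterminants.

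(b) *Functions of height one.* These include convex $C^2$ functions with diagonally dominant Hessians, such as $\log\sum_i e^{x_i}$. Take $D=\{e_i\}\cup\{e_i\pm e_j:i\ne j\}$ in (iii). By (iv), they also include the Lovász extension of any submodular function.

(c) *Expected recourse.* Let $W$ and $T$ be nonzero integer matrices with $m$ rows, and suppose the columns of $W$ generate $R^m$ as a cone. Put
$$F(x)=\mathbb E\big[\min\{c\cdot y\mid Wy=\xi-Tx,\ y\ge0\}\big].$$
The pair $(\xi,c)$ may have any distribution for which the minimum is integrable for every $x$. As a function of the right-hand side, the minimum is linear on each region cut out by the hyperplanes spanned by columns of $W$. Parts (iv) and (ii) give $H(F)\le m\Delta(W)\max|T_{ij}|$, where $\Delta(W)$ is the largest absolute subdeterminant of $W$.

*Remark* 2.2. To break ties, we sometimes replace the value $F(x)$ on $X$ by the pair $(F(x),\|x-p\|_2^2)$, ordered lexicographically. This *pair objective* satisfies the convexity inequality. It also satisfies (1.2) if $F$ does and $D$ contains the coordinate vectors. If $F$ is closed and attains its minimum, the pair objective has a unique minimizer. The proofs of Theorem 3.2, Lemma 4.1, and Theorems 4.3 and 4.4 only compare values, add them, and multiply them by positive scalars. They therefore apply to pair objectives.

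## 3. *Proximity Results*

We first show that finite height implies proximity. This is the argument of [10], carried out in finer cones. The converse occupies the rest of the section.

### 3.1 Preliminaries

**LEMMA 3.1.** *Let $D$ be finite and contain the coordinate vectors. There is a finite set $U\subset R^n\setminus\{0\}$ such that every vector is a positive combination of at most $n$ pairwise $D$-conformal members of $U$. If $D\subset Z^n$, the members of $U$ can be chosen integral, with entries bounded by the largest absolute subdeterminant of the matrix with rows $D$.*

PROOF. Choose a sign for each $a\in D$, and require $a\cdot y$ to be zero or of that sign. This defines a pointed cone, any two members of which are conformal. These cones cover $R^n$. Let $U$ contain a generator of each of their extreme rays, and apply Carathéodory's theorem and Cramer's rule. □

**THEOREM 3.2.** *Let $D$ and $U$ be as in Lemma 3.1, and let $\Phi$ be $D$-directional with a unique minimizer $x^*$. If $\Phi(x)$ is finite and $\Phi(x)\le\Phi(x+su)$ for all $u\in U$, then*
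$$\|x-x^*\|_\infty\le ns\max_{u\in U}\|u\|_\infty .$$

PROOF. Write $x^*-x=\sum_i\lambda_iu_i$ as in Lemma 3.1. If some $\lambda_i\ge s$, then $su_i$ and $x^*-x-su_i$ are conformal. Hence
$$\Phi(x+su_i)+\Phi(x^*-su_i)\le\Phi(x)+\Phi(x^*).$$
It follows that $\Phi(x^*-su_i)\le\Phi(x^*)$, contrary to uniqueness. So every $\lambda_i<s$. □

The subdeterminants for $D_H$ are at most $n!H^n$, and $n\cdot n!\le n^n$. Applying Theorem 3.2 to (1.1) proves the first inequality of Theorem 1.2.

### 3.2 From Proximity to Directional Convexity

Fix a closed convex $F$, and let $x_\eta(c)$ be the minimizer of (1.1). For $a\ne0$, define the *sensitivity* $\sigma(a)$ as the least $R\in[1,\infty]$ such that
$$\|h\|_\infty\le R\,a\cdot h\qquad\text{for every nonzero } h=x_\eta(c+\lambda a)-x_\eta(c), \tag{3.1}$$
where $\eta,\lambda>0$ and $c\in R^n$ are arbitrary.

Given such an $h$, we use the notation
$$x^0=x_\eta(c),\qquad x^1=x_\eta(c+\lambda a),\qquad \tau=a\cdot h,$$
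and let $\Phi$ be (1.1) with $c+\lambda a/2$ in place of $c$. The definitions of $x^0$ and $x^1$ say that, for all $x$,
$$\Phi(x)\ge\Phi(x^0)-\tfrac\lambda2\,a\cdot(x-x^0), \tag{3.2}$$
$$\Phi(x)\ge\Phi(x^1)+\tfrac\lambda2\,a\cdot(x-x^1). \tag{3.3}$$
Equality holds only at $x^0$ and $x^1$, respectively. Adding (3.2) at $x^1$ to (3.3) at $x^0$ shows that $\tau>0$.

**LEMMA 3.3.** *For every nonzero integer vector $a$, we have $\sigma(a)\le4\rho(F)$.*

PROOF. We claim that $x^0$ is $2\tau$-optimal for $\Phi$. Let $x=x^0+2\tau z$ with $z\in Z^n$. If $a\cdot z\le0$, then (3.2) gives $\Phi(x)\ge\Phi(x^0)$. Otherwise $a\cdot z\ge1$, so $a\cdot(x-x^1)\ge\tau$. By (3.3), and then (3.2) at $x^1$,
$$\Phi(x)\ge\Phi(x^1)+\lambda\tau/2\ge\Phi(x^0).$$
By symmetry, $x^1$ is also $2\tau$-optimal. Both points are within $2\tau\rho(F)$ of the minimizer of $\Phi$, so $\|h\|_\infty\le4\rho(F)\tau$. □

Sensitivity controls a change of $c$ in one direction at a time. The next two lemmas combine these bounds into a single finite set that serves for all directions.

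Let $\mathcal A$ be either $Z^n\setminus\{0\}$ or the Euclidean unit sphere, and let $R:\mathcal A\to[1,\infty)$ be any function. Define
$$\mathcal K=\{Q\text{ symmetric}:\ \|Qa\|_\infty\le R(a)\,a\cdot Qa\ \text{ for all }a\in\mathcal A\}.$$
Say that $D$ *resolves* $\gamma\in R^n$ if $\gamma$ is a finite sum $\sum_i\mu_iw_i$, with $\mu_i\ge0$ and $w_i\in D$, such that
$$\sum_i\mu_i\|w_i\|_1\le2\|\gamma\|_1\qquad\text{and}\qquad w_i\cdot Q\gamma\ge0\ \text{ for all }i\text{ and all }Q\in\mathcal K. \tag{3.4}$$
This property is invariant under positive scaling of $\gamma$. The empty set resolves $0$.

**LEMMA 3.4.** *Let $\gamma=\lambda a+\gamma'$, where $a\in\mathcal A$, $\lambda>0$, and $\|\gamma'\|_1\le\lambda/(4R(a))$. If $D'$ resolves $\gamma'$, then*
$$\{a\}\cup\{w+2R(a)\|w\|_1\,a:\ w\in D'\}$$
*resolves $\gamma$.*

PROOF. Let $\gamma'=\sum_i\mu_iw_i$ satisfy (3.4). Put $R=R(a)$ and $m_i=2R\|w_i\|_1$. Then
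$$\gamma=\Big(\lambda-\sum_i\mu_im_i\Big)a+\sum_i\mu_i(w_i+m_ia).$$
The first coefficient is nonnegative, since $\sum_i\mu_im_i\le4R\|\gamma'\|_1\le\lambda$.

Put $L=\lambda\|a\|_1$. Since $\|a\|_1\ge1$, we have $\|\gamma'\|_1\le L/4$ and $\|\gamma\|_1\ge3L/4$. The weighted sum of norms in the new representation is therefore at most
$$L+2\|\gamma'\|_1\le3L/2\le2\|\gamma\|_1 .$$

Let $Q\in\mathcal K$, and put $q=a\cdot Qa\ge0$. By symmetry of $Q$,
$$a\cdot Q\gamma=\lambda q+\gamma'\cdot Qa\ge(\lambda-R\|\gamma'\|_1)q\ge\lambda q/2\ge0 .$$
Hence
$$(w_i+m_ia)\cdot Q\gamma\ \ge\ w_i\cdot Q\gamma'-\lambda R\|w_i\|_1q+m_i\lambda q/2\ =\ w_i\cdot Q\gamma'\ \ge\ 0 .\qquad\square$$

**LEMMA 3.5.**

(i) *If $\mathcal A$ is the unit sphere, then some finite $D\subset R^n$ resolves every vector.*

(ii) *If $\mathcal A=Z^n\setminus\{0\}$ and $R$ is a constant integer, then $D_H$ resolves every vector, for $H=(4nR)^{n(n+1)}$.*

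PROOF. (i) We show by induction on $\dim V$ that, for each subspace $V$, one finite set resolves all of $V$. This is clear for $V=\{0\}$.

For a unit vector $a\in V$, take a finite set resolving $V\cap a^\perp$. Every $\gamma\in V$ sufficiently near $a$ has the form $\lambda a+\gamma'$, with $\lambda>0$, $\gamma'\in V\cap a^\perp$ and $\|\gamma'\|_1\le\lambda/(4R(a))$. By Lemma 3.4, one finite set resolves this neighborhood. Finitely many such neighborhoods cover the unit sphere of $V$.

(ii) Put $N=4nR$. We show by induction on $k$ that a vector $\gamma$ with at most $k$ nonzero coordinates is resolved by the integer vectors of $l_1$-norm at most $N^{k(n+1)}$. The case $\gamma=0$ is clear, so normalize $\|\gamma\|_\infty=1$.

Dirichlet's approximation theorem gives an integer $1\le q\le N^n$ and $a\in Z^n$ with $\|q\gamma-a\|_\infty\le1/N$. Put $\lambda=1/q$ and $\gamma'=\gamma-\lambda a$. Then $\|\gamma'\|_1\le\lambda/(4R)$.

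Whenever $\gamma_j\in\{0,1,-1\}$, integrality forces $a_j=q\gamma_j$. Thus $a\ne0$, and $\gamma'$ has at most $k-1$ nonzero coordinates. Also $\|a\|_1\le nN^n$. Apply Lemma 3.4 to the set given by induction for $\gamma'$. The new vectors are integral. Each is either $a$, or is longer than an old vector by a factor of at most $1+2RnN^n\le N^{n+1}$. □

**THEOREM 3.6.** *Suppose that $\sigma(a)\le R(a)$ for all $a\in\mathcal A$, and that a finite set $D$ resolves every vector. Then $F$ is $D$-directional.*

PROOF. We may discard $0$ from $D$. Fix $\eta,\mu>0$, and put
$$F_\eta=F+\tfrac\eta2\|\cdot\|_2^2,\qquad \tilde F(x)=\min_y\Big\{F_\eta(y)+\tfrac1{2\mu}\|x-y\|_2^2\Big\}.$$
We use standard facts about this Moreau envelope [22]. It is finite, convex and $C^1$, and it converges pointwise to $F_\eta$ as $\mu\downarrow0$. Its conjugate $G=F_\eta^*+\frac\mu2\|\cdot\|_2^2$ is $C^1$, with
$$\nabla G(c)=x_\eta(c)+\mu c,\qquad \nabla G(\nabla\tilde F(x))=x .$$

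For $a\in\mathcal A$, the set $\{y:\|y\|_\infty\le R(a)\,a\cdot y\}$ is a closed convex cone. It contains $a$, because $\|a\|_2\ge1$. By (3.1), it therefore contains every increment $\nabla G(c+\lambda a)-\nabla G(c)$ with $\lambda>0$. By averaging, it also contains the corresponding increments of any smooth mollification $G_\delta$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ shows that $\nabla^2G_\delta(c)\in\mathcal K$ for every $c$.

Let $\gamma=\sum_i\mu_iw_i$ satisfy (3.4). Integrate $w_i\cdot\nabla^2G_\delta(c+t\gamma)\gamma\ge0$ over $0\le t\le1$, and let $\delta\downarrow0$. This gives
$$w_i\cdot(\nabla G(c+\gamma)-\nabla G(c))\ge0\qquad\text{for all }c\text{ and }i. \tag{3.5}$$

Now let $u,v$ be conformal, and suppose first that $w\cdot v\ne0$ for all $w\in D$. Given $x$, apply (3.5) with
$$c=\nabla\tilde F(x),\qquad \gamma=\nabla\tilde F(x+v)-\nabla\tilde F(x).$$
The increment of $\nabla G$ is then $v$. Hence $w_i\cdot v>0$, and conformality gives $w_i\cdot u\ge0$. Summing over $i$ with weights $\mu_i$, we get
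$$(\nabla\tilde F(x+v)-\nabla\tilde F(x))\cdot u\ge0\qquad\text{for every }x.$$
Integration along $x+tu$, $0\le t\le1$, proves (1.2) for $\tilde F$.

For a general conformal pair, choose $z$ with $w\cdot z\ne0$ for all $w\in D$. For small $t>0$, the vector $v+tu+t^2z$ is conformal to $u$ and is orthogonal to no member of $D$. Letting $t\downarrow0$ gives (1.2) for $\tilde F$ by continuity. Finally, let $\mu\downarrow0$ and then $\eta\downarrow0$. □

PROOF OF THEOREM 1.2. The first inequality was proved in Section 3.1. If $\rho(F)$ is finite, take $\mathcal A=Z^n\setminus\{0\}$ and $R=\lceil4\rho(F)\rceil\le5\rho(F)$. The second inequality follows from Lemma 3.3, Lemma 3.5(ii), and Theorem 3.6. □

**COROLLARY 3.7.** *Let $F$ and $F'$ be closed convex functions with finite proximity constants.*

(i) *If their domains meet, then $F+F'$ has a finite proximity constant.*

(ii) *If the domain $X$ of $F$ is closed, then $X=\{x\mid Ax\ge b\}$ for an integer matrix $A$ and a real vector $b$.*

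PROOF. Part (i) follows from Theorem 1.2 and Lemma 2.1(ii).

For (ii), let $D=D_{H(F)}$. For a vector $h$, let $C(h)$ be the cone of all $u$ such that, for each $a\in D$, the number $a\cdot u$ is zero or has the same sign as $a\cdot h$. These are rational polyhedral cones, and there are finitely many of them.

Let $x,y\in X$ and $u\in C(y-x)$. For small $t>0$, the vectors $tu$ and $y-x-tu$ are conformal, so (1.2) gives $x+tu\in X$. Thus the convex cone $T_x$ generated by $X-x$ is the union of the cones $C(y-x)$, $y\in X$. It is therefore one of finitely many rational polyhedral cones.

Since $X$ is closed and convex, $X=\bigcap_{x\in X}(x+T_x)$. This expresses $X$ by half-spaces whose normals lie in a finite set of integer vectors. Half-spaces with the same normal can be merged. □

*Remark* 3.8. It was suggested in [10] that supermodularity might suffice for proximity. The function $(x_1+\sqrt2x_2)^2$ is convex and supermodular. For any finite $D\subset Z^2$ and small $t>0$, the vectors $(\sqrt2,-1+t)$ and $(\sqrt2,-1-t)$ are conformal and violate (1.2). Its proximity constant is therefore infinite.

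## 4. *Algorithms and Complexity*

We begin by obtaining a cut from comparisons. Let $g(\xi)=F(c+M\xi)$ for $\xi\in R^k$, where $M$ has rank $k\ge1$ and $g$ is finite somewhere. Unmarked norms in this section are Euclidean.

**Algorithm 4.1**

Put $r=1/(8k)$ and $t=1/(8k^2)$. Test each generated point for feasibility first. If the oracle returns a separating vector $d'$, stop and return $d=M^{\mathsf T}d'$.

1. Let $y$ be a point with the largest value of $g$ among $\pm re_1,\dots,\pm re_k$.
2. Choose $i$ with $|y_i|$ largest. For $j=1,\dots,k$, put
$$v_j=y_ie_j-y_je_i,\qquad z_j^\pm=(1-t^2)y\pm tv_j .$$
3. If one of these points has a larger value than $y$, replace $y$ by it and go to Step 2. Otherwise return $d=y$.

**LEMMA 4.1.** *Algorithm 4.1 makes $O(k^5\log 2k)$ oracle calls and returns $d\ne0$. If $\|\xi\|\le1$, and $g(\xi)$ is finite and smaller than the value at every feasible point generated, then $d\cdot\xi\le\|d\|/(4k)$.*

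PROOF. We have $v_j\perp y$ and $\|v_j\|\le\|y\|$. Hence
$$\|z_j^\pm\|^2\le(1-t^2+t^4)\|y\|^2\le(1-t^2/2)\|y\|^2 .$$
In particular, all generated points have norm at most $r$.

The convex hull of the points in Step 1 contains the ball of radius $r/\sqrt k$. On this ball, $g$ is at most its value at the initial $y$. No replacement can therefore enter the ball, so there are at most $2t^{-2}\ln k$ replacements. Each pass uses $O(k)$ calls.

If a generated point $z$ is infeasible, then $d\cdot\xi<d\cdot z\le r\|d\|$ for every feasible $\xi$. Such a $\xi$ exists, so $d\ne0$, and the assertion follows.

Otherwise the algorithm stops with $y\ne0$ and $g(z_j^\pm)\le g(y)$ for all $j$. Suppose that $\|\xi\|\le1$ and $y\cdot\xi>\|y\|/(4k)$. Write $\xi-y=\alpha y+v$ with $v\perp y$. Then $\|v\|\le1$ and
$$\alpha\|y\|>1/(4k)-r=1/(8k).$$
We have $v=\sum_{j\ne i}\beta_jv_j$ with $\beta_j=(v\cdot e_j)/y_i$, because both sides are orthogonal to $y$ and agree outside coordinate $i$. Since $|y_i|\ge\|y\|/\sqrt k$,
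$$t\sum_{j\ne i}|\beta_j|\le tk/\|y\|<\alpha .$$
Thus $\xi-y$ is a nonnegative combination of $y$ and the vectors $ty\pm v_j$. Each of these is a positive multiple of some $y-z_j^\pm$; for $y$ itself, use $v_i=0$.

It follows that $y$ is a convex combination of $\xi$ and the $z_j^\pm$, with positive weight on $\xi$. Convexity gives $g(\xi)\ge g(y)$. □

To keep the numbers short, we replace $d/\|d\|$ by a rational unit vector $w$ at distance at most $1/(4k)$. For $k=1$, no change is needed. For $k>1$, assume by symmetry that $d_k\le0$. Then $d/\|d\|$ is the image of a point of the unit ball of $R^{k-1}$ under the 2-Lipschitz map
$$\zeta\mapsto(2\zeta,\|\zeta\|^2-1)/(\|\zeta\|^2+1).$$
Approximate each coordinate of that point to within $1/(8k^2)$ by a multiple of $1/(8k^2)$, and let $w$ be the image. Its coordinates have a common denominator of $O(\log 2k)$ bits. The conclusion of Lemma 4.1 becomes $w\cdot\xi\le1/(2k)$.

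The next lemma is a rational form of the shallow-cut update of [8, 20]. Put
$$\kappa=\frac1{4k},\qquad \mu=2\kappa+\kappa^2,\qquad \omega=\frac{\mu(1-2\kappa)}{2(1+\mu)},\qquad \beta=1+\frac3{16k^2}.$$

**LEMMA 4.2.** *Let $w$ be a unit vector, and let $T=\beta\big(I-\frac{\kappa}{1+\kappa}ww^{\mathsf T}\big)$. Then*
$$\{\xi:\|\xi\|\le1,\ w\cdot\xi\le1/(2k)\}\subseteq\{-\omega w+T\zeta:\|\zeta\|\le1\}.$$
*Moreover, $\|T\|\le\beta$ and $0<\det T\le e^{-1/(80k)}$.*

PROOF. Write $\xi=tw+\xi'$ with $\xi'\perp w$. Add the inequality $\mu(t+1)(t-2\kappa)\le0$ to $\|\xi\|^2\le1$, and complete the square:
$$\|\xi'\|^2+(1+\kappa)^2(t+\omega)^2\le1+2\kappa\mu+(1+\mu)\omega^2\le1+\frac9{32k^2}+\kappa^2\le\beta^2 .$$
This says that $\|T^{-1}(\xi+\omega w)\|\le1$. The norm bound is clear. Finally,
$$\ln\det T=k\ln\beta-\ln(1+\kappa)\le\frac3{16k}-\frac1{5k}=-\frac1{80k}.\qquad\square$$

We also use basis reduction [15]. Given the rational Gram matrix of a lattice basis, it computes in polynomial time a basis $b_1,\dots,b_k$ whose Gram–Schmidt vectors $b_j^*$ satisfy
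$$|b_i|^2\le2^{j-1}|b_j^*|^2\qquad(i\le j). \tag{4.1}$$

Dividing all coordinates by $s$, we may assume that $s=1$ and $B\ge1$.

**Algorithm 4.2**

1. Put $W=R^n$, with the standard basis of $Z^n\cap W$. The incumbent is $p$.
2. If $W=\{0\}$, return $p$. Otherwise put $k=\dim W$ and $c=p$. By Gram–Schmidt orthogonalization and scaling, find a rational matrix $M$ with $k$ orthogonal columns that span $W$ and have lengths in $[nB,2nB]$.
3. While $\det(M^{\mathsf T}M)\ge4^{-k^2}$, do the following. Run Algorithm 4.1, replacing $p$ by any better feasible point generated. Compute $w$ and $T$. Replace $(c,M)$ by $(c-\omega Mw,\ MT)$.
4. Give $W$ the norm $|M\xi|=\|\xi\|$. Compute a basis of $Z^n\cap W$ satisfying (4.1) in this norm. Let $j$ be the largest index with $|b_j^*|\le2$, or $0$ if there is none.
5. Replace $W$ by the span of $b_1,\dots,b_j$, keep these vectors as the lattice basis, and go to Step 2.

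**THEOREM 4.3.** *Algorithm 4.2 returns a 1-optimal point. It runs in polynomial time and makes $O(n^9(n+\log B))$ oracle calls.*

PROOF. Call one execution of Steps 2–5 a round. Let $E=\{c+M\xi:\|\xi\|\le1\}$. At the start of a round, $E$ contains $X\cap(p+W)$. The flat $p+W$ does not change during Step 3, and Lemmas 4.1 and 4.2 maintain
$$\{x\in p+W:\ F(x)<F(p)\}\subseteq E. \tag{4.2}$$

*The dimension drops.* A lattice of integer vectors has Euclidean determinant at least one. Hence, in Step 4,
$$\prod_{i=1}^k|b_i^*|\ge\det(M^{\mathsf T}M)^{-1/2}>2^{k^2}.$$
By (4.1), $|b_i^*|\le|b_i|\le2^k$ for $i\le j$. Therefore $j<k$, and there are at most $n$ rounds.

A lattice vector whose last nonzero coefficient has index $l>j$ has norm at least $|b_l^*|>2$. Writing $W'$ for the new subspace, we obtain
$$Z^n\cap(E-E)\subseteq W'. \tag{4.3}$$

*Correctness.* Let $x$ be the output, and suppose that $F(x+u)<F(x)$ for some $u\in Z^n$. Consider the end of the round in which $u\in W\setminus W'$. Later flats are contained in the flat of that round, so it contains both $x$ and $x+u$.

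The value $F(x)$ is at most the value of that round's incumbent. By convexity, $F(x+tu)<F(x)$ for $0<t\le1$. Hence (4.2) puts all these points in $E$. Since $E$ is closed, it contains $x$ as well. Thus $u\in E-E$, contrary to (4.3).

*Oracle calls.* The quantity $\det(M^{\mathsf T}M)^{1/2}$ starts at no more than $(2nB)^k$. By Lemma 4.2, a round has at most
$$N_k=80k^2\big(\ln(2nB)+k\ln2\big)+1$$
cuts. Multiplying by the bound of Lemma 4.1 and summing over the rounds gives the stated count.

*Lengths of numbers.* Throughout a round,
$$\|M\|\le2nB\beta^{N_k}=(2^nB)^{O(1)}.$$
The retained basis vectors have Euclidean length at most $2^k\|M\|$. Every round therefore starts from an integer basis with entries of $O(n+\log B)$ bits, independently of earlier rounds.

Each cut adds $O(\log2k)$ bits to a common denominator of $c$ and $M$. Each pass of Algorithm 4.1 adds $O(\log2k)$ bits to a common denominator of $y$. The length of the incumbent thus grows by an additive polynomial amount per round. All numbers have polynomial length. □

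This proves Theorem 1.1.

PROOF OF THEOREM 1.3. Put $s=\epsilon/(nH)^n$, and let $p$ denote the given initial point throughout. For $r=4\epsilon,8\epsilon,16\epsilon,\dots$, restrict the pair objective $(F(x),\|x-p\|^2)$ to the cube $\|x-p\|_\infty\le r$. The restriction is $D_H$-directional and has a unique minimizer $x_r$. Its oracles are easily built from those for $F$.

Find an $s$-optimal point $x$ of the restriction by Algorithm 4.2. By Theorem 3.2, $\|x-x_r\|_\infty\le\epsilon$. Stop if $\|x-p\|_\infty<r-\epsilon$.

If this test succeeds, then $x_r$ is interior to the cube. By convexity, it minimizes the unrestricted pair objective, so $x_r=x^*$. The test does succeed once $r>\|x^*-p\|_\infty+2\epsilon$. The number of cubes and the time spent on each are therefore polynomial in the stated quantities. □

For Section 5, we need a version in which the steps do not lie in a lattice.

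**THEOREM 4.4.** *Let $U\subset R^n\setminus\{0\}$ be finite, and let $F,B,s$ be as in Theorem 1.1, with real data allowed. A feasible $x$ with $F(x)\le F(x+su)$ for all $u\in U$ can be found with $O(1+\log(B/s))$ oracle calls. The implied constant depends only on $n$ and $U$.*

PROOF. Again take $s=1$. Let $\nu>0$ be a lower bound, over all $k$, on the $k$-dimensional volume of the parallelepiped spanned by any $k$ independent members of $U$. In Algorithm 4.2, cut until $2^k\det(M^{\mathsf T}M)^{1/2}<\nu$. Replace Steps 4 and 5 by passing to the span $W'$ of $U\cap(E-E)$.

By Hadamard's inequality, any $k$ vectors in $E-E$ span a volume less than $\nu$. Hence $\dim W'<k$. Condition (4.3) holds with $U$ in place of $Z^n$, so the correctness proof is unchanged. Each round has $O(1+\log B)$ cuts. □

*Remark* 4.5. The freedom to translate the grid is essential. On a prescribed grid, exponentially many queries are needed (see [1]). For example, on $[0,1]^n$ with $n\ge2$, take the maximum of the $2^n$ functions $\sum_i\pm(x_i-\frac12)$. Deleting one of them makes the corresponding vertex the unique integer minimizer. It changes the function in only one open orthant about the center.

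## 5. *Nonseparable Terms with Real Constraint Matrices*

We now prove Theorem 1.4.

PROOF OF THEOREM 1.4(i). Extend the vectors of $D$ by zeros to $R^{n'}$, and add the coordinate vectors and the rows of $A$. By Lemma 2.1, every objective in $P(F,A)$, with its constraints included, is directional for this finite set. Take $U$ from Lemma 3.1, scaled so that $\|u\|_\infty=1$ for $u\in U$.

The constraints are explicit, so a feasible point and separating vectors cost no comparisons. Apply Theorem 4.4 to the pair objective, with $s=\epsilon/n'$. By Theorem 3.2, the result is $\epsilon$-accurate. □

For the lower bound, we hide two numbers in separable terms and use $F$ to magnify their difference. Say that a convex $\varphi:R\to R$ has a *corner* $(m,r,\kappa)$, where $r,\kappa>0$, if
$$\varphi(t)=\varphi(m)+\kappa|t-m|\qquad\text{for }|t-m|\le r .$$

**LEMMA 5.1.** *Let $\varphi$ have a corner $(m,r,\kappa)$, and let $|m'-m|\le r/4$. Then*
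$$\varphi^{m'}(t)=\max\Big\{\varphi(t),\ \varphi(m)+\frac{\kappa r}2+\frac\kappa4|t-m'|\Big\}$$
*has a corner $(m',r/4,\kappa/4)$. It agrees with $\varphi$ near every $t$ with $|t-m|\ge r$.*

PROOF. If $|t-m'|\le r/4$, then $\varphi(t)\le\varphi(m)+\kappa r/2$, so the second expression attains the maximum. If $|t-m|\ge r$, convexity gives $\varphi(t)\ge\varphi(m)+\kappa|t-m|$. The second expression is then at most $\varphi(m)+\frac{13}{16}\kappa|t-m|$, which is strictly smaller. □

PROOF OF THEOREM 1.4(ii). If $\sigma(a)$ were finite for every unit vector $a$, then Lemma 3.5(i) and Theorem 3.6 would make $F$ directional for a finite set. So fix a unit vector $a$ with $\sigma(a)=\infty$. Let $A$ express an equation
$$a\cdot x-y+z=b$$
in $(x,y,z)\in R^{n+2}$. This matrix does not depend on $N$.

*The known data.* Given $N\ge1$, put $\theta=1/(40N)$. In the notation of Section 3.2, choose $\eta,c,\lambda$ so that
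$$0<\tau\le\theta^NB/8,\qquad\text{where } B=\|x^1-x^0\|_\infty .$$
Choose the quadratics $f_1,\dots,f_n$ so that $F+\sum_{i\le n}f_i=\Phi$. Let $b=a\cdot x^0$, and let $C$ be the cube of side $B$ centered at $((x^0+x^1)/2,0,0)$. All these data are revealed to the algorithm.

*The hidden data.* Put $r_j=\theta^jB/2$, $m_0=0$, and $\varphi_0(t)=4^{N+1}\lambda|t|$. For $j=1,\dots,N$, choose $m_j$ uniformly from
$$[m_{j-1}-r_{j-1}/4,\ m_{j-1}+r_{j-1}/4].$$
Let $\varphi_j=\varphi_{j-1}^{m_j}$, applying Lemma 5.1 with radius $r_{j-1}$. Then $\varphi_j$ has a corner $(m_j,r_j,4^{N+1-j}\lambda)$, and the intervals $I_j=(m_j-r_j,m_j+r_j)$ are nested.

Choose a uniform bit $\iota\in\{0,1\}$. Since $\tau\le r_N/4$, we may define
$$f_{n+1}=\varphi_N^{\,m_N+\iota\tau},\qquad f_{n+2}=\varphi_N .$$

*The optimum.* The point $(x^\iota,\ m_N+\iota\tau,\ m_N)$ satisfies the equation and lies in $C$. Put $\pi=(2\iota-1)\lambda/2$, and consider the Lagrangian
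$$\Phi(x)+f_{n+1}(y)+f_{n+2}(z)-\pi(a\cdot x-y+z-b).$$
By (3.2) or (3.3), its part depending on $x$ is uniquely minimized at $x^\iota$. Both hidden functions have corners of slope at least $\lambda>|\pi|$, so the other two parts are uniquely minimized at those corners. The displayed point is therefore the unique optimum. The optima for the two values of $\iota$ are at distance $B$.

*The queries.* Fix the algorithm's random choices, and let each query return the requested information about both hidden functions. Let $t_j$ be the $j$th query point. Near any point outside $I_j$, both hidden functions agree with $\varphi_j$, which is determined by $m_1,\dots,m_j$.

Suppose that $t_l\notin I_l$ for all $l<j$. This event, the answers so far, and the point $t_j$ are all determined by $m_1,\dots,m_{j-1}$. The conditional probability that $t_j\in I_j$ is thus at most
$$\frac{2r_j}{r_{j-1}/2}=\frac1{10N}.$$
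With probability at least $9/10$, every $t_j$ misses $I_j$. In that case the entire execution is the same for both values of $\iota$. Its output cannot be at distance less than $B/2$ from both optima.

The success probability is therefore at most $\frac1{10}+\frac9{10}\cdot\frac12<\frac23$. Averaging over the algorithm's random choices, some instance has success probability less than $2/3$. □

*Remark* 5.2. The Euclidean norm on $R^2$ falls under (ii). Given a finite $D$, choose a unit vector $x$ orthogonal to no nonzero member of $D$, and a unit vector $x'\perp x$. For small $t>0$, the vectors $u=x+tx'$ and $v=x-tx'$ are conformal. Inequality (1.2) would then say that $2\sqrt{4+t^2}\le4$.

*Remark* 5.3. A dependence on $\log H$ cannot be avoided. The function $(Hx_1-x_2)^2$ has height at most $H$, and letting $\eta\downarrow0$ shows that $\sigma(e_1)\ge H$. Against a deterministic algorithm, take $\theta=1/4$ in the preceding proof. Choose $m_j=m_{j-1}\pm r_{j-1}/4$ on the side away from $t_j$, so that $t_j\notin I_j$. This forces $\Omega(\log H)$ queries, in four variables, for any accuracy better than $B/2$.

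## 6. *Concluding Remarks and Possible Extensions*

Separability had two roles in [10]: it gave a proximity theorem, and it made the grid problems tractable. For the continuous problem, Theorem 1.1 removes the need for the second role. Theorem 1.2 identifies exactly what is needed for the first.

The exponent in Theorem 1.1 is large. For accuracy in the objective value, the number of evaluations is nearly quadratic in the dimension [13, 21]. We do not know whether an $s$-optimal point can be found at a comparable cost. Nor have we determined the best exponent in the second inequality of Theorem 1.2.

The equation in Theorem 1.4(ii) may have irrational coefficients. If only rational constraint matrices are allowed, with a separate query bound for each, the class of admissible functions may be larger. Its description remains open.

Our algorithms require exact comparisons, and they do not solve the nonseparable integer problem. For a function of finite height, proximity confines that problem to a box around a continuous optimum. It would be useful to know which sets $D$ also make the problem inside that box tractable.

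## REFERENCES

1. BASU, A. Complexity of optimizing over the integers. *Math. Prog. 200* (2023), 739–780.
2. CHUBANOV, S. A polynomial-time descent method for separable convex optimization problems with linear constraints. *SIAM J. Optim. 26* (2016), 856–889.
3. COOK, W., GERARDS, A. M. H., SCHRIJVER, A., AND TARDOS, É. Sensitivity theorems in integer linear programming. *Math. Prog. 34* (1986), 251–264.
4. CUI, B., LI, H., AND MIAO, X. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
5. FORSGREN, A., AND SPORRE, G. On weighted linear least-squares problems related to interior methods for convex quadratic programming. *SIAM J. Matrix Anal. Appl. 23* (2001), 42–56.
6. FRANK, A., AND TARDOS, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica 7* (1987), 49–65.
7. GRANOT, F., AND SKORIN-KAPOV, J. Some proximity and sensitivity results in quadratic integer programming. *Math. Prog. 47* (1990), 259–268.
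8. GRÖTSCHEL, M., LOVÁSZ, L., AND SCHRIJVER, A. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.
9. HEMMECKE, R., ONN, S., AND WEISMANTEL, R. A polynomial oracle-time algorithm for convex integer minimization. *Math. Prog. 126* (2011), 97–117.
10. HOCHBAUM, D. S., AND SHANTHIKUMAR, J. G. Convex separable optimization is not much harder than linear optimization. *J. ACM 37* (1990), 843–862.
11. JIANG, H. Minimizing convex functions with rational minimizers. *J. ACM 70* (2023); arXiv:2007.01445.
12. KARZANOV, A. V., AND MCCORMICK, S. T. Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM J. Comput. 26* (1997), 1245–1275.
13. KERGER, P. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
14. LEE, J., ONN, S., ROMANCHUK, L., AND WEISMANTEL, R. The quadratic Graver cone, quadratic integer minimization, and extensions. *Math. Prog. 136* (2012), 301–323.
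15. LENSTRA, A. K., LENSTRA, H. W., JR., AND LOVÁSZ, L. Factoring polynomials with rational coefficients. *Math. Ann. 261* (1982), 515–534.
16. MORIGUCHI, S., MUROTA, K., TAMURA, A., AND TARDELLA, F. Scaling, proximity, and optimization of integrally convex functions. *Math. Prog. 175* (2019), 119–154.
17. MORIGUCHI, S., SHIOURA, A., AND TSUCHIMURA, N. M-convex function minimization by continuous relaxation approach: Proximity theorem and algorithm. *SIAM J. Optim. 21* (2011), 633–668.
18. MUROTA, K. *Discrete Convex Analysis.* SIAM, Philadelphia, 2003.
19. MUROTA, K., SAITO, H., AND WEISMANTEL, R. Optimality criterion for a class of nonlinear integer programs. *Oper. Res. Lett. 32* (2004), 468–472.
20. NEMIROVSKY, A. S., AND YUDIN, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.
21. PROTASOV, V. YU. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes 59* (1996), 69–74.
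22. ROCKAFELLAR, R. T., AND WETS, R. J.-B. *Variational Analysis.* Springer, Berlin, 1998.
23. SHAKED, M., AND SHANTHIKUMAR, J. G. Parametric stochastic convexity and concavity of stochastic processes. *Ann. Inst. Statist. Math. 42* (1990), 509–531.
24. VÉGH, L. A. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput. 45* (2016), 1729–1761.
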